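\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LOCAL}{\textup{\textsc{Local}}}
\newcommand{\CONGEST}{\textup{\textsc{Congest}}}
\newcommand{\SC}{\textup{\textsc{SlackColor}}}
\newcommand{\GS}{\textup{\textsc{GenerateSlack}}}
\newcommand{\GT}{\textup{\textsc{GreedyTrial}}}
\newcommand{\pal}{\Psi}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Vsp}{V_{\mathrm{sparse}}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\poly}{poly}

\title{Log-Star Degree+1 List Coloring with Failure Probability\\ Nearly Exponential in the Minimum Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
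\maketitle

\begin{abstract}
In $(\deg+1)$-list coloring (D1LC), each node must be colored from its own palette, which may exceed its degree by only one. Halld\'orsson, Kuhn, Nolin and Tonoyan showed that $O(\log^* n)$ randomized rounds color any given node of degree at least $\log^7\Delta$ with probability $1-1/\poly(\Delta)$, where $\Delta$ is the maximum degree.

We remove the maximum degree from this statement and bring the exponent down from $7$ to nearly $1$. For every fixed $\delta>0$ and every sufficiently large $L$, we give an $O(\log^* L)$-round \LOCAL{} algorithm for D1LC that leaves any given node of degree at least $L$ uncolored with probability at most $\exp(-L^{1-\delta})$. Neither the algorithm nor its guarantee depends on $n$ or $\Delta$. By letting $\delta$ tend to zero slowly, we color all nodes of degree at least $\log^{1+o(1)}n$ in $O(\log^* n)$ rounds with high probability. The previous threshold for D1LC was $\log^7 n$.

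The proof has two main parts. The first is a short analysis of slack generation, with exponentially small error, for arbitrary lists and arbitrarily uneven degrees. The second colors cliques whose palettes exceed their size by too little for the usual concentration arguments.
\end{abstract}

\section{Introduction and Related Work}

In the \LOCAL{} model \cite{Lin92}, the nodes of an $n$-node graph $G=(V,E)$ have unique identifiers and private random bits. They exchange messages with their neighbors in synchronous rounds, and neither message size nor local computation is limited. In the $(\deg+1)$-list coloring problem (D1LC), a node $v$ of degree $d_v$ receives a palette $\pal_v$ of at least $d_v+1$ colors. It must choose one of them that no neighbor chooses. Any partial solution leaves another D1LC instance behind, which makes the problem a standard subroutine. We write $\Delta$ for an upper bound on the degrees.

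\paragraph{General graphs.}
Fast randomized coloring algorithms first color almost all nodes and then finish the small leftover components deterministically \cite{BEPS16}. Building on \cite{SW10,HSS18}, Chang, Li and Pettie \cite{CLP20} reduced the first stage to $O(\log^*n)$ rounds when all palettes have size $\Delta+1$. Their analysis needs equal palette sizes. Halld\'orsson, Kuhn, Nolin and Tonoyan \cite{HKNT22} overcame this and solved D1LC in $O(\log^3\log n)$ rounds. The deterministic algorithm of Ghaffari and Grunau \cite{GG24} has since lowered the bound to $\tilde O(\log^{5/3}\log n)$.

A bound of $O(\log^* n)$ for all graphs is impossible. Balliu et al.\ \cite{BBD26} proved that even randomized $O(\Delta)$-coloring needs $\Omega(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta\log n\})$ rounds. Their hard instances have small degree, so it is natural to ask from which degree on $O(\log^* n)$ rounds suffice.

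\paragraph{Nodes of high degree.}
The main technical theorem of \cite{HKNT22} colors each node of degree in $[\log^7\Delta,\Delta]$ in $O(\log^* n)$ rounds, with failure probability $1/\poly(\Delta)$. Taking $\Delta=n$ colors all nodes of degree at least $\log^7n$ with high probability (w.h.p.). The same threshold was later reached in the \CONGEST{} model \cite{HNT22}, and we know of no lower one for D1LC.

Lower thresholds have been published for easier problems. For palettes of size $\Delta+1$, it is enough that $\Delta\ge\log^{2+\delta}n$ \cite{HNT21,HKNT22,HJ26}. For $(1+\varepsilon)\Delta$ colors, it is enough that $\Delta\ge\log^{1+1/\log^*n}n$ \cite{SW10,HN21}.

\subsection{Our Contributions}

Our main technical result needs no upper limit on the degrees.

\begin{theorem}\label{thm:tech}
There are absolute constants $L_0$ and $r_0$ with the following property. Let $L\ge L_0$ be an integer and let $(\log L)^{-1/2}\le\delta\le1/2$. There is a randomized \LOCAL{} algorithm, depending only on $L$ and $\delta$, that runs in $O(\log^*L+\delta^{-2})$ rounds. On any D1LC instance it computes a proper partial coloring of $V_H=\{v:|\pal_v|\ge L\}$ from the palettes, such that
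\[
\Pr[v\text{ is uncolored}]\le\exp(-L^{1-\delta})\qquad\text{for every }v\in V_H.
\]
More generally, if the nodes of $S\subseteq V_H$ have pairwise distances above $r_0$, then all of them are uncolored with probability at most $\exp(-|S|L^{1-\delta})$.
\end{theorem}

In the terms of \cite[Theorem~1]{HKNT22}, this replaces $\log^7\Delta$ by $\log^{1+\delta}\Delta$.

\begin{corollary}\label{cor:delta}
Fix $\delta\in(0,1]$ and let $\Delta$ be sufficiently large. In $O(\log^*\Delta)$ rounds one can compute a proper partial coloring of a D1LC instance in which each node of degree at least $\log^{1+\delta}\Delta$ is uncolored with probability $\Delta^{-\omega(1)}$.
\end{corollary}

The theorem in \cite{HKNT22} also allows the random bits beyond distance two to be adversarial. We prove the bound for separated sets $S$ instead. Davies-Peck et al.\ \cite{DGH26} showed that this kind of bound is what shattering requires, and that the adversarial clause does not imply it.

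A union bound over the nodes gives our main result on complete colorings.

\begin{theorem}\label{thm:main}
Let $4(\log\log n)^{-1/2}\le\delta\le1$. In any D1LC instance on $n$ nodes, all nodes whose palettes have at least $\log^{1+\delta}n$ colors can be colored in $O(\log^*n+\delta^{-2})$ \LOCAL{} rounds, w.h.p. In particular, $O(\log^*n)$ rounds suffice for all nodes of degree at least $\log^{1+1/\sqrt{\log^*n}}n$.
\end{theorem}

Up to the $o(1)$ term in the exponent, D1LC thus reaches the threshold known for $(1+\varepsilon)\Delta$-coloring. We do not improve the bound for graphs with arbitrarily small degrees, and we do not claim that the exponent $1$ is optimal. The case of $\Delta+\log n$ colors, raised in \cite{CLP20}, is not covered. The algorithm uses large messages and exhaustive local search.

\section{Technical Overview}

The exponent $7$ in \cite{HKNT22} has two sources. Slack generation among nodes of degree $d$ is shown there to fail with probability $\exp(-\Omega(\sqrt d))$, so only slack above $\log^2n$ can be relied on. Almost-cliques with less slack use \emph{put-aside sets}, with no edges between different sets, and sampling these cubes the requirement. The appendix of \cite{HKNT22} indicates that such sets cannot get past $\log^2 n$, even for equal palettes. We replace both components.

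\paragraph{Slack in two rounds.}
If a constant fraction of the palette of $u$ is useless to its neighbor $w$, then a random trial by $u$ gives $w$ a unit of slack with constant probability. These contributions are easy to add up, however unequal the palettes are. We therefore spend a first round on pushing palettes apart, and collect the slack in a second round. If the first round cannot separate $w$ from many of its neighbors, then the neighbors that have one particular color in their palettes contain an almost-clique. This averaging argument replaces the case analysis of sparse nodes in \cite{HKNT22}.

\paragraph{Small slack, shared by a clique.}
Suppose that the nodes of a clique of size $M$ have $\sigma$ spare colors each, and that all nodes have at most $E$ neighbors outside their cliques. A single node retains this surplus with an error probability that is only exponential in $\sigma$. To destroy the surplus of many nodes, however, about $\sigma M/E$ outside nodes must behave atypically. We handle external degrees one scale at a time, so that $E/\sigma$ is small. The error is then nearly exponential in $M$, even for $\sigma=1$.

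\paragraph{Recoloring.}
A node with few free colors cannot try many of them at once. We let it try its whole palette, and take a color from a member of its clique that can move to a free color. Such recoloring was used in the augmenting paths of Flin et al.\ \cite{FGH24}, and in the donation scheme of Flin, Halld\'orsson and Nolin \cite{FHN24}. Those works concern $(\Delta+1)$-coloring. Our version allows unrelated lists, and adjacent nodes of different cliques may recolor at the same time.

\subsection{Algorithm Outline}

We find disjoint almost-cliques and color all nodes outside them (Section~\ref{sec:sparse}). We then shrink the almost-cliques to true cliques, and shrink those to cliques of one common size and small external degree (Sections~\ref{sec:true} and~\ref{sec:core}). Finally, we remove the edges between cliques in $O(1/\delta)$ phases of $O(1/\delta)$ rounds (Sections~\ref{sec:amplify}--\ref{sec:phases}).

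\section{Preliminaries and Definitions}

\paragraph{Parameters.}
We write $\log$ for the binary logarithm. All hidden constants are absolute. Set
\[
k=\lfloor L^{\delta/20}\rfloor,\quad \lambda=\lfloor L/k^{16}\rfloor,\quad J=\Big\lceil\frac{\log\lambda}{\log k}\Big\rceil,\quad
E_0=k^2\lambda,\quad R=k^8\lambda,\quad M=k^{15}\lambda .
\]
We have $k\ge2^{\sqrt{\log L}/20}-1$. For large $L_0$, the number $k$ therefore exceeds both $10\log L$ and any constant we need. Moreover $J=O(1/\delta)$, $J\le k/10$ and $M\le L/k$.

\paragraph{Instances.}
We work in $G[V_H]$, with the original palettes. When a node is colored permanently, it leaves the instance and its color is deleted from its neighbors' palettes. The symbols $N(v)$, $N[v]=N(v)\cup\{v\}$, $d_v$, $\pal_v$ and $\ell_v=|\pal_v|$ refer to the instance at the start of the procedure under discussion. Running a procedure \emph{on} a set $U$ means running it on the subgraph induced by $U$. To \emph{trim} a palette is to discard arbitrary colors from it.

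\paragraph{Likely events and withdrawals.}
The algorithm is a sequence of \emph{steps}, each taking $O(1)$ rounds and using fresh random bits. An event of a step is \emph{likely} if, given any history before the step, it fails with probability at most $L^{O(1)}\ee^{-\lambda}$. A failure probability of $\exp(-\Omega(k\lambda))$ qualifies. All tail estimates use Lemma~\ref{lem:tail} in the appendix.

Each likely event on which a later step relies concerns one node or one clique, and can be checked in $O(1)$ rounds as part of its step. If it fails, that node or clique \emph{withdraws}: it stays uncolored and is deleted from the instance. Withdrawals never raise a degree or shrink a palette. We may therefore assume in each step that the earlier likely events hold for all remaining nodes.

\subsection{Slack and Almost-Cliques}

The \emph{slack} of $v$ is $s_v=\ell_v-d_v$. Coloring a neighbor never decreases it. When we run a procedure on $U$, each uncolored neighbor outside $U$ adds one unit of slack.

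The next definition is a variant of the almost-cliques of \cite{Reed98,HSS18,AA20}. It refers to the graph $G[V_H]$.

\begin{definition}
An \emph{almost-clique} is a set $Q$ of at least $L/2$ nodes such that $|N[v]\triangle Q|\le|Q|/100$ for all $v\in Q$.
\end{definition}

\begin{lemma}\label{lem:acd}
In $O(1)$ rounds one can find disjoint almost-cliques whose union meets every almost-clique.
\end{lemma}
\begin{proof}
If almost-cliques $Q,Q'$ share a node, then $|Q\triangle Q'|\le(|Q|+|Q'|)/100$. Since $|Q|\le|Q'|+|Q\triangle Q'|$, this gives $|Q\triangle Q'|\le 2|Q'|/99$. Two almost-cliques that meet $Q'$ thus each contain more than half of $Q'$, and so they meet each other. Hence intersecting is an equivalence relation. An almost-clique has diameter at most $2$, so its nodes learn its whole class in $O(1)$ rounds. Select the lexicographically first member of each class.
\end{proof}

The nodes in the selected almost-cliques are \emph{dense}. The other nodes form $\Vsp$.

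\subsection{Basic Primitives}

The first primitive is the multi-color trial of Schneider and Wattenhofer \cite{SW10}; see also \cite{CLP20,HKNT22}. Appendix~\ref{app:slack} proves the version that we need.

\begin{lemma}[\SC]\label{lem:sc}
Fix a constant $a>0$. If $s_v\ge\max\{a d_v,k\lambda\}$ for all $v$, then $O(\log^*k+J)$ steps color all nodes that do not withdraw. If moreover $s_v\ge akd_v$ for all $v$, then $O(J)$ steps suffice.
\end{lemma}

The second primitive is a form of the dense coloring step of \cite{HSS18,CLP20}. It applies when the instance is partitioned into cliques. We order the cliques by their smallest identifiers. A neighbor of $v$ in another clique is \emph{external}, and $e_v$ is the number of these.

In \GT, each clique lists some of its nodes. Going through its list, it gives each node a uniformly random \emph{tentative color} from that node's palette, excluding the colors that it has already given out. A node \emph{fails} if a neighbor in an earlier clique has the same tentative color. Otherwise it keeps the color. Tentative colors in different cliques are independent.

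\begin{lemma}\label{lem:gt}
Let a clique have $m$ nodes and external degrees at most $z$, where $z$ is an integer and $k\lambda\le z\le m$. The $i$-th listed node $v$ has at least $m-i+1$ choices. Given all earlier choices, it fails with probability at most $e_v/(m-i+1)$. It is likely that at most $2z(1+\ln(m/z))$ nodes of the clique fail.
\end{lemma}
\begin{proof}
Palettes have at least $m$ colors, which gives the first two claims. The conditional failure probabilities add up to at most $\sum_{j=1}^m\min\{1,z/j\}\le z(1+\ln(m/z))$. Now apply Lemma~\ref{lem:tail}.
\end{proof}

For $z=E_0$ and $m\le M$, the last bound is at most $k^3\lambda$.

\section{Coloring Sparse Nodes}\label{sec:sparse}

Give node $x$ the \emph{weight} $1/\ell_x$. For a node set $A$ and a color $c$, let $H_A(c)$ be the total weight of the nodes $x\in A$ with $c\in\pal_x$, as in \cite{HKNT22}. Note that $\sum_cH_A(c)=|A|$. Let $\eta=10^{-7}$.

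\begin{definition}
Let $u\in N(w)$ and $T\subseteq\pal_w$. A color $c\in\pal_u$ \emph{ties} $u$ to $w$ if $c\in\pal_w\setminus T$ and $H_{N(w)\setminus N[u]}(c)<\eta$. The neighbor $u$ is \emph{$T$-loose} if at least $\eta\ell_u$ of its colors do not tie it to $w$.
\end{definition}

The set $T$ is needed only for dense nodes. For a run of a procedure, let $\gain(w)$ be the number of neighbors of $w$ that get colored, minus the number of distinct colors of $\pal_w$ that they use. If $w$ stays uncolored, its slack grows by $\gain(w)$.

\begin{proposition}\label{prop:gs}
There are a constant $\gamma\in(0,1)$ and a one-step procedure \GS{} with the following properties, on instances where all palettes have at least $k\lambda$ colors.
\begin{enumerate}
\item If a node set $A$ has $|A|\ge k\lambda$, then likely at least $|A|/4$ of its nodes stay uncolored.
\item If $A\subseteq N(w)$ and $h=\sum_{c\notin\pal_w}\min\{1,H_A(c)\}\ge k\lambda$, then likely $\gain(w)\ge\gamma h$.
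\item If $w$ has $g\ge k\lambda$ neighbors that are $T$-loose, then likely $\gain(w)\ge\gamma g-|T|$.
\end{enumerate}
\end{proposition}

We prove the proposition in Section~\ref{sec:details}. The next lemma shows that it covers every sparse node that needs slack.

\begin{lemma}\label{lem:loose}
In the instance on $\Vsp$, every node $w$ with $d_w>(1-\eta)\ell_w$ has at least $\eta\ell_w$ neighbors that are $\emptyset$-loose.
\end{lemma}
\begin{proof}
Suppose not. Then at least $(1-2\eta)\ell_w$ neighbors $u$ are each tied to $w$ by at least $(1-\eta)\ell_u$ colors. For $c\in\pal_w$, let $S_c$ be the set of neighbors that $c$ ties to $w$. The weights of these $\ell_w$ sets add up to at least $(1-3\eta)\ell_w$, so one of them, $S$, has weight at least $1-3\eta$. By the definition of a tie,
\begin{equation}\label{eq:tie}
S\setminus N[u]\text{ has weight less than }\eta\quad\text{for every }u\in S.
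\end{equation}

Let $u_0\in S$ have the smallest palette, of size $\ell\ge L$. Put $\rho=10^{-3}$ and
\[
Q=\{x\in S\cap N[u_0]:\ \ell_x\le(1+\rho)\ell\}.
\]
The set $S\cap N[u_0]$ has at most $\ell$ nodes and weight at least $1-4\eta$. Hence
\[
1-4\eta\le\frac{|Q|}{\ell}+\frac{\ell-|Q|}{(1+\rho)\ell}=1-\Big(1-\frac{|Q|}{\ell}\Big)\frac{\rho}{1+\rho},
\]
which gives $|Q|\ge(1-\rho)\ell\ge L/2$.

Let $v\in Q$. By \eqref{eq:tie}, $|Q\setminus N[v]|\le\eta(1+\rho)\ell\le\rho\ell$. The closed neighborhood of $v$ in $G[V_H]$ has at most $\ell_v\le(1+\rho)\ell$ nodes, and at least $(1-2\rho)\ell$ of them lie in $Q$. It therefore differs from $Q$ in at most $4\rho\ell\le|Q|/100$ nodes. So $Q\subseteq\Vsp$ is an almost-clique, which contradicts Lemma~\ref{lem:acd}.
\end{proof}

We run \GS{} on $\Vsp$. A node with $d_w\le(1-\eta)\ell_w$ already has slack at least $\eta\ell_w$. Any other node likely gains at least $\gamma\eta\ell_w$, by Lemma~\ref{lem:loose} and Proposition~\ref{prop:gs}(3). One call to \SC{} then finishes $\Vsp$ in $O(\log^*k+J)$ steps.

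\section{Coloring Dense Nodes}

Only the selected almost-cliques $C$ remain. The bound $|N[v]\triangle C|\le|C|/100$ still holds for $v\in C$.

\subsection{From Almost-Cliques to Cliques}\label{sec:true}

We either discard the non-edges of an almost-clique or use them to create slack. The second case uses the colorful matchings of Assadi, Chen and Khanna \cite{ACK19}, adapted to lists.

\begin{lemma}\label{lem:true}
In $O(\log^*k+J)$ steps we can reduce the instance to disjoint cliques $C$ with $|C|\ge0.4L$ and $e_v\le|C|/80$ for all $v\in C$.
\end{lemma}
\begin{proof}
Trim each palette to size $d_v+1$, so that $0.99|C|\le\ell_v\le1.01|C|$ for $v\in C$. Each almost-clique $C$ computes a maximal collection of disjoint pairs of non-adjacent nodes. Let $t=\lceil|C|/10\rceil$.

If there are fewer than $t$ pairs, then the unpaired nodes form a clique of size at least $0.8|C|$. We keep this clique. It has the stated properties, and each paired node has $\Omega(|C|)$ neighbors in it.

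Otherwise $C$ selects $t$ pairs. Order all selected pairs in the graph by identifiers. Each pair $\{x,y\}$ draws one uniform color $c\in\pal_x\cup\pal_y$. A member whose palette contains $c$ takes it, unless one of its neighbors belongs to an earlier pair that also drew $c$.

Fix $w\in C$. At least $t-1-|C|/100\ge|C|/12$ selected pairs of $C$ lie in $N(w)$. For such a pair, call a color \emph{useful} if it lies in $\pal_x\cap\pal_y$ or in $(\pal_x\cup\pal_y)\setminus\pal_w$. The sizes of these two sets add up to at least $\ell_x+\ell_y-\ell_w\ge0.97|C|$, so at least $0.485|C|$ colors are useful. Earlier pairs of $C$ block at most $0.1|C|$ colors, and pairs outside $C$ block at most $0.02|C|$. Given the earlier draws, the pair thus draws an unblocked useful color with probability at least $0.365/2.02>1/6$. Each such pair contributes at least one to $\gain(w)$. So likely $\gain(w)\ge|C|/144$.

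In the instance on the nodes outside the kept cliques, every node of $C$ now has slack $\Omega(|C|)$. Run \SC{} on it.
\end{proof}

\subsection{Reducing to Cliques of Equal Size}\label{sec:core}

Trim the palettes again, so that $\ell_v=|C|+e_v$ for $v\in C$. Following \cite{HKNT22}, we split each clique into outliers and inliers, though by a simpler rule. The set $O_C$ consists of the $\lceil|C|/2\rceil$ nodes of largest external degree, and $I_C=C\setminus O_C$. Let $e_C=\min_{v\in O_C}e_v$. Run \GS{} on the whole instance.

\begin{lemma}\label{lem:inlier}
If $e_C\ge E_0$ and $w\in I_C$, then likely $\gain(w)=\Omega(e_C)$.
\end{lemma}
\begin{proof}
Let $T$ consist of the colors of $\pal_w$ that lie in fewer than half of the palettes of $O_C$. For $x\in O_C$ we have $|\pal_x\setminus\pal_w|=|\pal_w\setminus\pal_x|+e_x-e_w$ and $\ell_x\le3|O_C|$. Also $H_{O_C}(c)\le1$ for all $c$. Therefore
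\[
h=\sum_{c\notin\pal_w}\min\{1,H_{O_C}(c)\}=\sum_{x\in O_C}\frac{|\pal_x\setminus\pal_w|}{\ell_x}\ge\frac13\Big(\frac{|T|}2+e_C-e_w\Big).
\]
Recall that $e_w\le e_C$. If $|T|\ge\gamma e_C/4$ or $e_w\le e_C/2$, then $h=\Omega(e_C)$, and Proposition~\ref{prop:gs}(2) applies.

In the remaining case we show that every external neighbor $u$ of $w$ is $T$-loose. If $\ell_u\ge2\ell_w$, then at least half of $\pal_u$ lies outside $\pal_w$. Otherwise $u$ has at most $e_u\le\ell_u/80\le|C|/39$ neighbors in $C$. Each $c\in\pal_w\setminus T$ then lies in the palettes of at least $|C|/4-|C|/39$ nodes of $O_C\setminus N[u]$. These are neighbors of $w$ of total weight more than $\eta$, so no color ties $u$ to $w$. By Proposition~\ref{prop:gs}(3), likely $\gain(w)\ge\gamma e_w-|T|\ge\gamma e_C/4$.
\end{proof}

\begin{lemma}\label{lem:core}
In $O(\log^*L+J)$ further steps we can reduce the instance to disjoint cliques of size exactly $M$ with external degrees at most $E_0$.
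\end{lemma}
\begin{proof}
By Proposition~\ref{prop:gs}(1), likely at least $|C|/10\ge M$ nodes of $I_C$ are still uncolored. They supply the slack to run \SC{} on the uncolored nodes of $\bigcup_CO_C$. Next, each clique with $e_C<E_0$ sets aside $M$ of its uncolored nodes. These sets are the promised cliques.

Consider the instance on all other nodes, and let $z=\max\{e_C,E_0\}$. The nodes of $C$ have external degree at most $z$. They have slack $\Omega(z)$, either by Lemma~\ref{lem:inlier} or from the nodes set aside. Let $m$ be their current number.

If $m>\ee^{2\lambda}z$, the clique runs \GT{} once, listing all its nodes in uniformly random order. By Lemma~\ref{lem:gt}, a given node fails with probability at most $(z/m)(1+\ln(m/z))\le\ee^{-\lambda}$. The failed nodes withdraw.

Otherwise the clique repeats \GT{} on all its uncolored nodes while $m>10z$. Each repetition likely reduces the ratio $m/z$ to at most $2(1+\ln(m/z))$, so $O(\log^*\lambda)$ repetitions suffice. The remaining nodes have degree at most $11z$ and slack $\Omega(z)$, and \SC{} colors them.
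\end{proof}

\subsection{Preserving a Small Surplus}\label{sec:amplify}

The next lemma starts from a surplus of colors that may be $k$ times smaller than the external degree. It ends with a surplus nine times larger than the external degree.

\begin{lemma}\label{lem:amplify}
Let $1\le E\le E_0$ and $\sigma=\lfloor E/k\rfloor+1$. Suppose the instance consists of cliques of sizes in $[M/2,M]$ with external degrees at most $E$. Suppose also that each clique $C$ has at least $M/k^2$ nodes with $\ell_v\ge|C|+\sigma$. In $O(J)$ steps we can reduce the instance to cliques $C'$ of sizes in $[R/2,R]$ in which every node has external degree at most $E'=\lfloor\sigma/10\rfloor$ and at least $|C'|+9E'$ colors.
\end{lemma}
\begin{proof}
\emph{Choosing the nodes that wait.} Each node becomes \emph{late} independently with probability $k^{-2}$, and is \emph{early} otherwise. Likely, $C$ has at least $M/(2k^4)=k^3R/2$ late nodes with $\ell_v\ge|C|+\sigma$. Let $W=W_C$ consist of the $R$ such nodes with the smallest identifiers. For $u\notin C$ put $a_u=|N(u)\cap W|/E$. Then
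\begin{equation}\label{eq:weights}
0\le a_u\le1\qquad\text{and}\qquad\sum_{u\notin C}a_u\le R .
\end{equation}
We count edges $wu$ with $w\in W$ and $u\notin C$. The set $W$ is independent of the coins outside $C$. By \eqref{eq:weights} and Lemma~\ref{lem:tail}, except with probability $\exp(-R/(3k^2))$,
\begin{itemize}
\item[(i)] at most $2RE/k^2$ of these edges have $u$ late.
\end{itemize}

\emph{Coloring the other nodes.} Run \GT, where $C$ lists $C\setminus W$ with the early nodes first. Each listed node has at least $R$ choices, and each early node has at least $k^3R/2$. A node fails with conditional probability at most $E/R\le k^{-2}$. With the same error as before,
\begin{itemize}
\item[(ii)] at most $2RE/k^2$ of the edges have $u$ failed.
\end{itemize}

Let $U$ be the set of the $|C|-R$ tentative colors of $C$, and let $X^*\subseteq U$ be those of its failed nodes. Likely $|X^*|\le k^3\lambda$, by Lemma~\ref{lem:gt}. The set $X^*$ depends on the other cliques, so we treat all its possible values. Fix $X\subseteq U$ with $|X|\le k^3\lambda$. For $w\in W$, the set $\pal_w\setminus(U\setminus X)$ has at least $R+|X|+\sigma$ colors. Let $F_w(X)$ consist of the smallest $R+|X|+\sigma\le2R$ of them.

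Condition on the tentative colors of $C$ and expose those of the other cliques in order. For an early $u\notin C$, count the nodes $w\in N(u)\cap W$ for which $F_w(X)$ contains the tentative color of $u$. This count is at most $E$. Its conditional mean is at most $a_uE\cdot 2R/(k^3R/2)\le a_uE/k^2$. So, except with probability $\exp(-R/(3k^2))=\exp(-k^6\lambda/3)$,
\begin{itemize}
\item[(iii)] at most $2RE/k^2$ of the edges have $u$ early with tentative color in $F_w(X)$.
\end{itemize}
There are at most $(M+1)^{k^3\lambda}\le\exp(k^4\lambda)$ sets $X$. Hence likely (iii) holds for all of them, including $X^*$.

\emph{Cleaning up.} Call an edge \emph{dangerous} if it is counted in (i), in (ii), or in (iii) with $X=X^*$. There are at most $6RE/k^2\le6R\sigma/k$ dangerous edges. Let $C'$ consist of the nodes of $W$ with at most $\sigma/10$, and hence at most $E'$, dangerous edges. Then $|W\setminus C'|\le60R/k$.

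Run \SC{} on the failed nodes together with the sets $W\setminus C'$. In that instance the degrees are at most $k^3\lambda+60R/k+E\le61R/k$, and the slack is at least $|C'|\ge R/2$. So $O(J)$ steps suffice.

Finally, let $w\in C'$. An external neighbor along a non-dangerous edge has been colored outside $F_w(X^*)$. Thus at most $E'$ external neighbors remain, and external neighbors have removed at most $E'$ colors of $F_w(X^*)$. The tentative colors kept in $C$ avoid $F_w(X^*)$. The call to \SC{} colored at most $|X^*|+R-|C'|$ nodes of $C$. At least $|C'|+\sigma-E'\ge|C'|+9E'$ colors of $F_w(X^*)$ are left.
\end{proof}

\subsection{Finishing Cliques by Recoloring}

\begin{lemma}\label{lem:swap}
Let $0\le E\le E_0$ be an integer. Suppose the instance consists of cliques $C$ of sizes in $[R/2,R]$, whose nodes have external degree at most $E$ and at least $|C|+9E$ colors. Then $O(J)$ steps color all cliques that do not withdraw.
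\end{lemma}
\begin{proof}
Trim the palettes to size $|C|+9E\le2R$. In this proof the palettes stay fixed, and colors are provisional until the end. A withdrawing clique erases its provisional colors. We call uncolored nodes \emph{holes} and maintain the following invariant for a real parameter $m$:
\begin{center}
each clique has at most $m$ holes, and each node has at most $m$ external neighbors that are holes.
\end{center}
One \GT{} on all nodes establishes it for $m=k^3\lambda$. For $1\le m\le k^3\lambda$, we give a two-step iteration that replaces $m$ by $m/k$. After $J+4$ iterations no holes are left. Cliques without holes take no action. Consider a clique $C$ with $h\ge1$ holes.

\emph{Backups.} Each colored $w\in C$ has at least $h+8E$ colors that are held neither in $C$ nor by an external neighbor. It fixes exactly $h+8E$ of them and draws its \emph{backup} uniformly from these. It is \emph{ready} if no external neighbor drew the same backup.

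Let $X$ be a set of colors from the palettes of $C$ such that
\begin{equation}\label{eq:room}
|X|\le h\qquad\text{and}\qquad h-|X|+E\ge m/k .
\end{equation}
Condition on the backups outside $C$. There are at least $R/3$ colored nodes in $C$. Each is, independently, ready with a backup outside $X$ with probability at least
\[
\frac{h-|X|+7E}{h+8E}\ge\frac{h-|X|+E}{m+8E}\ge\frac1{k+8}\ge\frac1{2k}.
\]
So at least $R/(12k)$ nodes are ready with a backup outside $X$, except with probability $\exp(-R/(48k))$. There are at most $(2R^2+1)^{k^3\lambda}\le\exp(k^4\lambda)$ sets $X$, so likely this holds for all of them.

\emph{Filling holes.} Each hole draws $x=\lfloor R/(k^2m)\rfloor$ colors independently and uniformly from its whole palette. The clique then gives each of its holes one turn, in order of identifiers. At the turn of $v$, a color $c\in\pal_v$ is \emph{admissible} if both of the following hold.
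\begin{itemize}
\item[(a)] Either no node of $C$ holds $c$, or a ready node holds $c$ and no node of $C$ holds that node's backup.
\item[(b)] No external neighbor of $v$ held $c$ at the start of the iteration or has $c$ as its backup. No neighboring hole in an earlier clique drew $c$.
\end{itemize}
If $v$ drew an admissible color, it takes the first one. A node of $C$ that held this color moves to its backup. Condition (b) refers to the draws of other cliques but not to their outcomes, so all cliques can work in parallel.

The coloring stays proper. Colors inside a clique remain distinct by (a). Each node ends with its old color, its backup, or a color drawn as a hole. Along an external edge, a backup differs from an old color by construction, and two adopted backups differ by readiness. Condition (b) excludes all conflicts that involve a hole.

\emph{Progress.} At the turn of $v$, let $X$ be the set of colors that are now held in $C$ but were not at the start of the iteration. Filling a hole adds exactly one color to the set held in $C$ and removes none. So $C$ currently has $h-|X|$ holes.

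Suppose that \eqref{eq:room} holds. Then the colors of at least $R/(12k)$ nodes satisfy (a), so at most $|C|-R/(12k)$ colors violate (a). At most $2E+mx\le R/(24k)$ colors violate (b). Since $|C|\le\ell_v\le2R$, each draw of $v$ is admissible with probability at least $1/(48k)$.

Call $v$ \emph{unlucky} if \eqref{eq:room} holds at its turn and $v$ remains a hole. Expose the draws clique by clique and hole by hole. The admissible colors of $v$ are determined before its own draws. So $v$ is unlucky with conditional probability at most $\ee^{-\tau}$, where
\[
\tau=\frac{x}{48k}\ge\frac{k^5\lambda}{96m}\ge\frac{k^2}{96}.
\]
By Lemma~\ref{lem:tail}, a fixed set of at most $m$ holes contains $m/k$ or more unlucky ones with probability at most
\[
(\ee k\,\ee^{-\tau})^{m/k}\le\exp(-\tau m/(2k))\le\exp(-k^4\lambda/192).
\]
Thus it is likely that $C$, and the external neighborhood of each of its nodes, contains fewer than $m/k$ unlucky holes.

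If \eqref{eq:room} fails at some turn, then $C$ already has fewer than $m/k$ holes. Otherwise all its remaining holes are unlucky. This proves the first half of the new invariant. The second half is trivial if $E<m/k$. If $E\ge m/k$, then \eqref{eq:room} holds at every turn in every clique, so again all remaining holes are unlucky.
\end{proof}

\subsection{External Degree Reduction}\label{sec:phases}

A clique with many nodes of high external degree has a surplus of colors and can be finished. A clique with few such nodes can get rid of them. This dichotomy also underlies the preconditioning step of \cite{FGH24}. The two previous lemmas let us repeat it until no external edges are left.

\begin{lemma}\label{lem:phases}
Suppose the instance consists of cliques of size $M$ with external degrees at most $E_0$. Then $O(J^2)$ steps color all nodes that do not withdraw.
\end{lemma}
\begin{proof}
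We proceed in phases $i=0,1,\dots$. At the start of phase $i$, each remaining clique has between $M-iM/k^2$ and $M$ nodes, and external degrees are at most $E=\lfloor E_0/k^i\rfloor$. After at most $J+3$ phases we have $E=0$, and each clique colors itself greedily. In particular, all sizes are at least $M/2$.

Consider a phase with $E\ge1$, and let $\sigma=\lfloor E/k\rfloor+1$. A node is \emph{high} if $e_v\ge\sigma$ at the start of the phase. A high node of $C$ has $\ell_v\ge|C|+\sigma$. Run Lemma~\ref{lem:amplify} and then Lemma~\ref{lem:swap} on the union of the cliques with at least $M/k^2$ high nodes. This removes those cliques from the instance.

Then run \SC{} on the high nodes of the other cliques. In that instance the degrees are at most $M/k^2+E_0\le2M/k^2$ and the slack is at least $M/3$, so $O(J)$ steps suffice. Each of these cliques loses fewer than $M/k^2$ nodes. The remaining nodes have external degree at most $\sigma-1=\lfloor E_0/k^{i+1}\rfloor$.
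\end{proof}

\section{Combined Algorithm}

The full algorithm works on $G[V_H]$ as follows.
\begin{enumerate}
\item Select the almost-cliques (Lemma~\ref{lem:acd}).
\item Color $\Vsp$ (Section~\ref{sec:sparse}).
\item Reduce to cliques, and then to cliques of size $M$ (Lemmas~\ref{lem:true}--\ref{lem:core}).
\item Color these cliques (Lemma~\ref{lem:phases}).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
The algorithm has $t=O(\log^*L+J^2)=O(\log^*L+\delta^{-2})$ steps, on a schedule that depends only on $L$ and $\delta$. The coloring is always proper, and every node of $V_H$ is colored unless it withdraws. In a given step, a node withdraws only if a likely event for itself or for its clique fails. Given the history, this has probability at most $\varepsilon=L^{O(1)}\ee^{-\lambda}$.

For sets of nodes we argue as for the dependent risks in \cite{DGH26}. Given the history, the withdrawal of $v$ in a step is determined by the fresh bits within constant distance of $v$. Let $r_0$ be twice that distance. The withdrawals of the nodes of $S$ in one step are then conditionally independent. There are $t^{|S|}$ ways to assign a step to each node of $S$. For each of them, all nodes withdraw in their assigned steps with probability at most $\varepsilon^{|S|}$. So all of $S$ is uncolored with probability at most $(t\varepsilon)^{|S|}$.

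Finally, $\lambda\ge L^{\delta/5}L^{1-\delta}-1$, where $L^{\delta/5}\ge k^4$ and $L^{1-\delta}\ge\sqrt L$. Since $t=O(\log L)$, we get $t\varepsilon\le\exp(-L^{1-\delta})$ for large $L_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:delta}]
We may assume that $n$ is large. Apply Theorem~\ref{thm:tech} with $L=\lceil\log^{1+\delta}n\rceil$ and with $\delta/4$ in place of $\delta$. We have $(1+\delta)(1-\delta/4)\ge1+\delta/2$ and $\log^{\delta/2}n\ge2^{2\sqrt{\log\log n}}$. So each node fails with probability at most $\exp(-\log^{1+\delta/2}n)=n^{-\omega(1)}$, and a union bound proves the theorem. Its last claim is the case $\delta=1/\sqrt{\log^*n}$. The same calculation with $\Delta$ in place of $n$ proves the corollary.
\end{proof}

\section{Slack Generation: Technical Details}\label{sec:details}

It remains to prove Proposition~\ref{prop:gs}. Set
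\[
p=\eta/10,\qquad\beta=p\eta^2/64,\qquad q=\beta/4,\qquad\gamma=\beta q/32 .
\]
Order the nodes by decreasing $\ell_x$, breaking ties by identifiers. Let $N^+(x)$ be the set of neighbors that precede $x$. Then $H_{N^+(x)}(c)\le d_x/\ell_x<1$ for every color $c$. The procedure \GS{} has two rounds.
\begin{enumerate}
\item Each node $x$ \emph{marks} each $c\in\pal_x$ independently with probability $p/\ell_x$. A node with marks takes its smallest marked color, unless a node of $N^+(x)$ also marked that color.
\item Each node is \emph{active} independently with probability $q$. An active uncolored node $x$ tries a uniform color of its updated palette. It takes the color unless a node of $N^+(x)$ also tries it.
\end{enumerate}

\subsection{The First Round}

Marks are independent across colors, so we can expose the first round one color at a time.

\begin{lemma}\label{lem:first}
Let $A,B$ be disjoint node sets, and let $\Gamma$ be a set of colors with $H_B(c)\le2/\eta$ for all $c\in\Gamma$. Put $h=\sum_{c\in\Gamma}\min\{1,H_A(c)\}$. Except with probability $2\exp(-\Omega(h))$, at least $ph/16$ colors of $\Gamma$ are taken in the first round by a node of $A$ and marked by no node of $B$.
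\end{lemma}
\begin{proof}
For each $c\in\Gamma$, choose a set $A_c\subseteq\{x\in A:c\in\pal_x\}$ whose weight lies between $\min\{1,H_A(c)\}$ and $2$. Let $Z$ be the set of nodes without marks. Each node is in $Z$ independently with probability at least $1-p$. The quantity
\[
\sum_{c\in\Gamma}H_{A_c\cap Z}(c)=\sum_{x\in Z}\frac{|\{c\in\Gamma:x\in A_c\}|}{\ell_x}
\]
is a sum of independent terms in $[0,1]$ with mean at least $h/2$. So it is at least $h/4$, except with probability $\ee^{-h/16}$.

Now expose the marks in increasing order of color. On reaching $c\in\Gamma$, let $A_c'\supseteq A_c\cap Z$ be the set of nodes of $A_c$ with no mark so far. For $x\in A'_c$, consider the event that $x$ marks $c$ and no other node of $A_c\cup B\cup N^+(x)$ does. Its conditional probability is at least
\[
\frac p{\ell_x}\big(1-p(3+2/\eta)\big)\ge\frac p{2\ell_x}.
\]
These events are disjoint, and each of them gives $c$ the required property. So $c$ has the property with conditional probability at least $(p/2)H_{A_c'}(c)$. Outside the exceptional event above, these probabilities add up to at least $ph/8$. Apply Lemma~\ref{lem:tail}(a).
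\end{proof}

\subsection{The Second Round}

\begin{proof}[Proof of Proposition~\ref{prop:gs}]
A node that is inactive and has no marks stays uncolored. This happens independently with probability at least $1/2$, which proves (1). For (2), apply Lemma~\ref{lem:first} with $B=\emptyset$ to the colors outside $\pal_w$.

For (3), call a color \emph{harmless} if it lies outside $\pal_w\setminus T$, or if a neighbor of $w$ takes it in the first round. Call a $T$-loose neighbor $u$ \emph{equipped} if its updated palette has at least $\beta\ell_u$ harmless colors and at most $\beta\ell_u/2$ of its neighbors are active. We claim that $u$ is equipped except with probability $\exp(-\Omega(\ell_u))$.

The condition on active neighbors follows from $d_u<\ell_u$ and $q=\beta/4$. For the other condition, note that $\sum_cH_{N[u]}(c)\le\ell_u$. So at most $\eta\ell_u/2$ colors have $H_{N[u]}(c)>2/\eta$. Hence $\pal_u$ contains a set $\Gamma$ of at least $\eta\ell_u/2$ colors that do not tie $u$ to $w$ and have $H_{N[u]}(c)\le2/\eta$. There are two cases.
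\begin{itemize}
\item At least half of $\Gamma$ lies outside $\pal_w\setminus T$. These colors are harmless. Each is, independently, unmarked throughout $N[u]$ with probability at least $1-2p/\eta\ge1/2$. So at least $\eta\ell_u/16\ge\beta\ell_u$ of them stay in the palette of $u$, with the claimed error.
\item At least half of $\Gamma$ lies in $\pal_w\setminus T$. These colors do not tie $u$ to $w$, so they have $H_{N(w)\setminus N[u]}(c)\ge\eta$. Apply Lemma~\ref{lem:first} to them with $A=N(w)\setminus N[u]$ and $B=N[u]$, where $h\ge\eta^2\ell_u/4$. At least $\beta\ell_u$ of them become harmless and stay in the palette of $u$, with the claimed error.
\end{itemize}
This proves the claim.

The number $g$ may be far too large for a union bound, so we use Markov's inequality. It shows that at most $qg/8$ of the loose neighbors are unequipped, except with probability $(8/q)\exp(-\Omega(k\lambda))$. Each loose neighbor is, independently, active and without marks with probability at least $q/2$. So likely at least $qg/4$ of them are. Together, likely at least $qg/8$ loose neighbors are uncolored, active and equipped.

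Condition on the first round and on the active set, and expose the tried colors in the order of the nodes. Each of these neighbors takes a harmless color with conditional probability at least $\beta/2$. Likely at least $\beta qg/32=\gamma g$ of them do. Beyond the colors already removed in the first round, they jointly remove at most $|T|$ colors from $\pal_w$. Every other colored neighbor removes at most one. Hence $\gain(w)\ge\gamma g-|T|$.
\end{proof}

\appendix

\section{Concentration Bounds}

We use the following standard form of the Chernoff bounds.

\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_t\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$. Put $X=\sum_iX_i$ and $Y=\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]$. For all reals $y\ge\mu>0$:
\begin{itemize}
\item[(a)] $\Pr[X\le\mu/2\text{ and }Y\ge\mu]\le\ee^{-\mu/8}$;
\item[(b)] $\Pr[X\ge y\text{ and }Y\le\mu]\le\ee^{-\mu}(\ee\mu/y)^y$, which is at most $\ee^{-\mu/3}$ for $y=2\mu$.
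\end{itemize}
\end{lemma}
\begin{proof}
By convexity, $\mathbb E[\ee^{\theta X_i}\mid\mathcal F_{i-1}]\le\exp\big((\ee^\theta-1)\mathbb E[X_i\mid\mathcal F_{i-1}]\big)$ for all real $\theta$. Hence $\exp(\theta X-(\ee^\theta-1)Y)$ has mean at most $1$. Apply Markov's inequality, with $\theta=-\ln2$ for (a) and $\theta=\ln(y/\mu)$ for (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:sc}}\label{app:slack}

Let $d(v)$ be the current degree of $v$. Its current palette always has at least $d(v)+s_v$ colors. In an \emph{$x$-trial}, each node draws $x$ independent uniform colors from its current palette. It takes the first one, if any, that no neighbor of smaller identifier drew. We expose the draws in order of identifiers.

In a $1$-trial, each node is colored with conditional probability at least $a/(1+a)$. If $d(v)>s_v/64$, then likely at least an $a/(2+2a)$ fraction of the neighbors of $v$ are colored. So $O(1)$ trials give $d(v)\le s_v/64$ for all remaining nodes.

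Suppose now that $d(v)\le s_v/r$ for all $v$, where $r\ge64$. Run an $x$-trial with $x=\lfloor r/2\rfloor\ge r/3$. Neighbors block at most half of any palette, so a node stays uncolored with conditional probability at most $2^{-x}$. Let $g=\min\{2^{x/4},k/10\}$ and $y=s_v/(rg)$. By Lemma~\ref{lem:tail}(b), at least $y$ neighbors of $v$ stay uncolored with probability at most
\[
(\ee g2^{-x})^y\le2^{-xy/2}\le2^{-s_v/(6g)}\le2^{-10\lambda/6}\le\ee^{-\lambda}.
\]
We may thus replace $r$ by $rg$.

After $O(\log^*k)$ such trials we have $r\ge ak$. Under the stronger hypothesis of the lemma, we start directly from $r=ak$. From then on $g=k/10$, so $O(J)$ further trials give $r\ge6\lambda$. In one last trial, each node stays uncolored with probability at most $2^{-2\lambda}\le\ee^{-\lambda}$, and withdraws if it does. \qed

\end{document}
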